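# Query Learning of Residual Symbolic Automata with Bounds in the Nondeterministic Sizes of a Language and Its Complement

Claude

*Autonomous unpublished manuscript*

### Abstract

We study exact learning of *residual symbolic finite-state automata* (RSFA) from a minimally adequate teacher (MAT) [1], given a MAT learner for predicates. The query bounds of Chubachi et al. [8, 9] are polynomial in the number $n$ of residual languages, which can be exponential in the size of the output. We replace $n$ by the numbers $s$ and $s'$ of states of the smallest nondeterministic automata for the target and for its complement. With high probability, a randomized learner submits only hypotheses with fewer than $4n$ states, and its number of queries is polynomial in $s$, $s'$, the cost of the predicate learner and the logarithm of the counterexample length. Its computation may take exponential time. A second, deterministic learner achieves such a bound for equivalence queries alone, with one extra query per output state. Its time is polynomial in the parameters of [8] whenever the target distinguishes polynomially many classes of letters.

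### Author Keywords

MAT learning; residual symbolic automata; nondeterministic state complexity; mistake bounds.

---

Fix an effective Boolean algebra $\mathcal A$ with alphabet $\mathfrak D$, predicate set $\Psi$ and denotation function $[\![\_]\!]$. As in [8], we can test a predicate for emptiness and obtain a letter from a nonempty one. Each operation of the algebra counts as one step. A symbolic finite-state automaton (SFA) $(\mathcal A,Q,Q_0,F,\Delta)$ has transitions $\Delta\subseteq Q\times\Psi\times Q$ and may be nondeterministic. We write $\delta(Q_0,u)$ for the set of states reached on a word $u$, and $L_q$ for the language accepted from a state $q$.

The *residual languages* of $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$, and they form the class $Res(L)$. A residual language is *prime* if it is not the union of the residual languages strictly contained in it. An RSFA is an SFA whose states accept residual languages of its language. It is *reduced* if its states correspond one-to-one to the primes.

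For a set $P$ of primes of $L$, let $M_P$ be the following SFA with state set $P$. A state $p$ is initial if $p\subseteq L$ and final if $\epsilon\in p$, and $p$ moves to $p'$ on the letters $a$ with $p'\subseteq a^{-1}p$. When $P$ contains all primes, $M_P$ is the *canonical* RSFA, which is reduced and accepts $L$ (cf. [10]).

The target $L_*$ is accepted by some SFA, and we exclude the trivial targets $\emptyset$ and $\mathfrak D^*$. Let $f(w)\in\{0,1\}$ be the answer to a membership query (MQ) on $w$. Equivalence queries (EQs) are asked on SFAs, and the teacher chooses counterexamples arbitrarily. Following [2, 8], a MAT learner $\Lambda$ for $\Psi$ is available. Logarithms have base 2.

Both of our algorithms keep finite sets of words $U$ and $V$, initially $\emptyset$ and $\{\epsilon\}$. For any word $w$, put
$$\mathrm{row}(w)=(f(wv))_{v\in V},\qquad \mathrm{col}(w)=(f(uw))_{u\in U}.$$
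For each $(u,v)\in U\times V$, an instance $\Lambda^{(u,v)}$ of $\Lambda$ learns the set $D(u,v)=\{a\in\mathfrak D\mid uav\in L_*\}$. Each of its MQs costs one MQ to the teacher. When it proposes a predicate $\varphi_{u,v}$, it waits until we find a counterexample. The set $D(u,v)$ does not change when $U$ and $V$ grow, so, unlike in [8], no instance is ever restarted. Let $y_v(a)\in\{0,1\}^U$ record which of the predicates $\varphi_{u,v}$, $u\in U$, hold for $a$. This vector is the current guess for $\mathrm{col}(av)$.

A *predictor* is a function $g\colon\{0,1\}^V\times\{0,1\}^U\to\{0,1\}$. A *mistake* of $g$ is a pair of words $(u,v)$ with $g(\mathrm{row}(u),\mathrm{col}(v))\ne f(uv)$. A predictor defines a deterministic SFA $\mathcal H$. Its state $x_w\in\{0,1\}^V$ after reading $w$ is given by
$$x_\epsilon=\mathrm{row}(\epsilon),\qquad x_{wa}=\bigl(g(x_w,y_v(a))\bigr)_{v\in V}.$$
A state is final if its $\epsilon$-coordinate is 1. We call a word $w$ *faithful* if $x_w=\mathrm{row}(w)$. The empty word is faithful, and every counterexample to $\mathcal H$ is unfaithful.

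The reachable states of $\mathcal H$ are discovered one at a time by breadth-first search. For a fixed state, each coordinate of the successor is a Boolean combination of the predicates $\varphi_{u,v}$. We fix these coordinates one after another and discard unsatisfiable branches. This lists the successors, each with a guard and a letter, using $O(|V|)$ emptiness tests per successor. Each discovered state $x$ thus receives an access word $\alpha(x)$, shorter than the number of discovered states.

Unfaithful words are processed by binary search, in the manner of [14].

**Lemma 1.** From an unfaithful word $w$, one can find a mistake of $g$ or a counterexample for an instance of $\Lambda$ with $O((|U|+|V|)\log(|w|+1))$ MQs.

*Proof.* Testing a prefix for faithfulness takes $|V|$ MQs. Binary search between $\epsilon$ and $w$ gives a prefix $ua$ such that $u$ is faithful and $ua$ is not. Hence $g(\mathrm{row}(u),y_v(a))\neq f(uav)$ for some $v\in V$. Query $\mathrm{col}(av)$. If it differs from $y_v(a)$ at $u'\in U$, then $a$ is a counterexample for $\Lambda^{(u',v)}$. Otherwise $(u,av)$ is a mistake. ∎

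Both algorithms work in *rounds*. A round starts the search and tests some access words for faithfulness. If a test fails, the search stops and Lemma 1 is applied to that word. If the search finishes, the round asks an EQ on $\mathcal H$ and applies Lemma 1 to the counterexample. Once the teacher accepts $\mathcal H$, the next lemma produces the output.

**Lemma 2.** Let $L_*$ have $k$ primes. From a deterministic SFA for $L_*$, the canonical RSFA can be obtained with no MQs and at most $k+1$ EQs on SFAs with at most $k$ states. The time is polynomial in the size of the given SFA and the counterexample length. If time is unrestricted, no query is needed.

*Proof.* The reachable states of the given SFA represent $Res(L_*)$. Inclusion between them is decided by reachability in the product automaton, so $M_P$ can be built in polynomial time. Start with $P=\emptyset$ and ask EQs on $M_P$.

By induction on word length, each state $p$ of $M_P$ accepts a subset of $p$. So any counterexample $a_1\cdots a_j$ lies in $L_*$. Choose a minimal residual language $p_0\subseteq L_*$ containing it. For $i=1,\dots,j$, choose a minimal residual language $p_i\subseteq a_i^{-1}p_{i-1}$ containing $a_{i+1}\cdots a_j$. Each $p_i$ is prime, because it contains a word that no strictly smaller residual language contains. If all of them were in $P$, they would form an accepting run. Adding them therefore enlarges $P$, which happens at most $k$ times.

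When $M_P$ accepts $L_*$, every residual language $u^{-1}L_*$ is the union of the members of $P$ reached on $u$. A prime must be one of these members, so $P$ contains all primes. Finally, the learner can answer these EQs itself by the subset construction. ∎

**Algorithm A** has a confidence parameter $0<\eta\le 1/2$. In round $\rho$, whenever the number of discovered states reaches a power of two, it tests the access words of $\lceil\log(\rho(\rho+1)/\eta)\rceil$ discovered states, chosen uniformly and independently. On a mistake $(u,v)$, it adds $u$ to $U$ and $v$ to $V$.

It uses the two predictors below and switches from one to the other after every mistake. Each predictor keeps the list $(u_1,v_1),\dots,(u_t,v_t)$ of its own mistakes and the matrix $T=(f(u_iv_j))_{i,j\le t}$. Its prediction for $(u,v)$ depends only on $T$ and the $2t$ bits $f(uv_i)$ and $f(u_iv)$, all of which occur in $\mathrm{row}(u)$ and $\mathrm{col}(v)$.

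The *linear predictor* comes from the learning of multiplicity automata [4]. It outputs 0 if $t=0$, and otherwise outputs
$$(f(uv_1),\dots,f(uv_t))\;T^{-1}\,(f(u_1v),\dots,f(u_tv))^{\top}\quad\text{over }GF(2).$$

The *closure predictor* combines the closure algorithm [11] with weighted majority voting [12] and the splitting of experts [3]. An *expert* is a weighted list of nonempty sets $S\subseteq\{u_1,\dots,u_t\}$, called *classes*. Put $X_S=\bigcup\{\,\{v\}\mid uv\in L_*\text{ for all }u\in S\}=\bigcap_{u\in S}u^{-1}L_*$. A class $S$ *fires* on $(u,v)$ if
$$v\in X_S\quad\text{and}\quad f(uv_j)=1\ \text{ for every } j\le t \text{ with } v_j\in X_S.$$
An expert votes 1 exactly when one of its classes fires. Initially there is one expert, with no classes and weight 1. On a mistake $(u,v)$ of this predictor, each expert is updated according to its vote on $(u,v)$.

- If the vote was correct, the expert is unchanged.
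- If it wrongly voted 1, its weight is halved.
- If it wrongly voted 0 and has $p$ classes, it is replaced by $p+1$ experts, which share half of its weight equally. The $i$-th of them, for $i\le p$, adds $u$ to the $i$-th class. The last opens a new class $\{u\}$.

The function $g$ is the majority vote of $12t+1$ experts, repetitions allowed. They are chosen so that $g$ returns any value supported by more than $3/4$ of the total weight. To see that such a choice exists, draw the experts independently in proportion to their weights. By Hoeffding's inequality, the requirement fails on one of the $4^t$ inputs with probability at most $4^te^{-(12t+1)/8}<1$. The algorithm finds a valid choice by exhaustive search.

**Algorithm B** is deterministic. It begins each round by listing, for every $v\in V$, the values $y$ taken by $y_v$, each with a letter $a$ such that $y_v(a)=y$. As soon as $y$ is listed, it checks whether $\mathrm{col}(av)=y$. A failed check gives a counterexample for an instance of $\Lambda$ and ends the round. After a successful check it sets $\beta(y)=av$, unless $\beta(y)$ is already defined in this round.

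The search then tests every access word upon discovery, and it evaluates the predictor
$$g(x,y)=f(\alpha(x)\beta(y))$$
by MQs. This defines all values of $g$ needed by the search and by Lemma 1. On a mistake $(u,v)$, let $u'=\alpha(\mathrm{row}(u))$. If $f(u'v)\ne f(uv)$, the algorithm adds $v$ to $V$. Otherwise it adds $u'$ to $U$.

We now define the parameters of the analysis. Neither algorithm needs to know them. As in [8], let $n=|Res(L_*)|$ and let $m$ be the greatest length of a counterexample. Put $\Gamma_L=\{\{a\mid L'\subseteq a^{-1}L\}\mid L'\in Res(L_*)\}$, and let $\Phi$ consist of the unions of subfamilies of $\Gamma_L$ for $L\in Res(L_*)$. Let $\mathcal E\ge1$ and $\mathcal M$ bound the numbers of EQs and MQs that $\Lambda$ asks on targets in $\Phi$. For $L=u^{-1}L_*$ we have
$$D(u,v)=\bigcup_{L'\in Res(L_*),\ v\in L'}\{a\mid L'\subseteq a^{-1}L\}\in\Phi .$$
So each of our instances asks at most $\mathcal M$ MQs and receives at most $\mathcal E$ counterexamples. The remaining parameters are as follows.

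- $k$ is the number of primes of $L_*$.
- $s$ and $s'$ are the least numbers of states of SFAs for $L_*$ and for its complement.
- $r$ is the rank of the Hankel matrix $(f(uv))_{u,v\in\mathfrak D^*}$ over $GF(2)$.
- $h$ is the greatest length of a *staircase*: a sequence of pairs $(u_i,v_i)$ with $f(u_iv_i)=0$ and $f(u_iv_j)=1$ for all $j<i$.
- $\ell$ is the greatest length of a *separating sequence* for $L_*$ or for its reversal: a sequence of triples $(u_i,u_i',v_i)$ with $f(u_iv_i)\neq f(u'_iv_i)$ and $f(u_iv_j)=f(u'_iv_j)$ for all $j<i$.
- $c$ is the smaller of $2^\ell$ and the number of classes of letters, where $a$ and $a'$ are in one class if $a^{-1}L=a'^{-1}L$ for all $L\in Res(L_*)$.

**Lemma 3.** We have $s\le k\le n\le 2^s$, $\ r\le n$, $\ h\le s'$ and $\ell\le\min\{r,sh\}$.

*Proof.* The first chain follows from the canonical RSFA and the subset construction. The Hankel matrix has $n$ distinct rows, so $r\le n$.

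For each pair $(u_i,v_i)$ of a staircase, take an accepting run on $u_iv_i$ in an SFA for the complement, and mark the state reached after $u_i$. If two indices $j<i$ had the same mark, this SFA would accept $u_iv_j\in L_*$. Hence $h\le s'$.

In a separating sequence, the differences $f(u_iv_j)-f(u_i'v_j)$ form a nonsingular triangular matrix, so the length is at most $r$. For the other bound, swap $u_i$ and $u_i'$ where necessary so that $f(u_iv_i)=1$. In an $s$-state SFA for $L_*$, choose $q_i\in\delta(Q_0,u_i)$ with $v_i\in L_{q_i}$. If $j<i$ and $q_j=q_i$, then $f(u'_iv_j)=f(u_iv_j)=1$. The pairs $(u_i',v_i)$ with a common $q_i$ thus form a staircase, and the length is at most $sh$. Reversal preserves $r$, $s$ and $h$. ∎

**Lemma 4.** The linear predictor is well defined and makes at most $r$ mistakes. The closure predictor makes at most $6s(h+1)(h+\log(2s+2))$ mistakes.

*Proof.* Suppose the matrix $T$ of the linear predictor is invertible. Bordering it with the row and column of $(u,v)$ multiplies its determinant by the difference between $f(uv)$ and the prediction. So $T$ stays invertible after a mistake. It is a submatrix of the Hankel matrix, which gives $t\le r$.

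On a mistake of the closure predictor, at least a quarter of the weight votes wrongly, and half of that weight is lost. After $t$ mistakes the total weight is therefore at most $(7/8)^t$.

Fix an $s$-state SFA for $L_*$. We follow one expert through the updates and label its classes by distinct states. We maintain that a class $S$ labelled $q$ satisfies $q\in\delta(Q_0,u)$ for all $u\in S$, and hence $L_q\subseteq X_S$. When this expert wrongly votes 0 on $(u,v)$, choose $q\in\delta(Q_0,u)$ with $v\in L_q$. Follow the successor that adds $u$ to the class labelled $q$, or that opens this class if it does not exist.

Suppose $u$ is added to an existing class $S$. Then $v\in L_q\subseteq X_S$, yet $S$ did not fire. So some listed word $z\in X_S$ has $f(uz)=0$, while $f(u'z)=1$ for every earlier member $u'$ of $S$. The pairs $(u,z)$ arising from one class, read from last to first, form a staircase. Each class is thus enlarged at most $h$ times. Consequently, the expert wrongly votes 0 at most $s(h+1)$ times, and its classes pass through at most $s(h+1)$ versions in total.

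Charge each wrong vote of 1 to the current version $S$ of a class that fired. Suppose $(u,v)$ and, later, $(u',v')$ are charged to the same version. Then $v\in X_S$, and $v$ is on the list when $(u',v')$ arrives. Since $S$ fires on $(u',v')$, we have $f(u'v)=1$. The pairs charged to one version therefore form a staircase. The expert wrongly votes 1 at most $s(h+1)h$ times.

Comparing its weight with the total gives
$$(2s+2)^{-s(h+1)}\,2^{-s(h+1)h}\le(7/8)^t,$$
and the claim follows from $\log(8/7)>1/6$. ∎

**Theorem 1.** Let $b=\min\{r,\ s(h+1)(h+\log(2s+2))\}$. With unrestricted computation time, Algorithm A always outputs the canonical RSFA for $L_*$ after $O(b^2\mathcal E)$ EQs. With probability at least $1-\eta$, every hypothesis it submits has fewer than $4n$ states, and the number of MQs is
$$O\Bigl(b^2\mathcal M+b^3\mathcal E\bigl(\log(m+1)+\log n\,\log(b\mathcal E/\eta)\bigr)\Bigr).$$
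Since $h\le s'$ and $\log n\le s$, both query bounds are polynomial in $s$, $s'$, $\mathcal E$, $\mathcal M$, $\log(m+1)$ and $\log(1/\eta)$.

*Proof.* The predictors alternate, so by Lemma 4 there are at most $12b+1$ mistakes. Hence $|U|,|V|=O(b)$, and there are $O(b^2)$ instances of $\Lambda$. By Lemma 1, every round but the last produces a mistake or a counterexample for an instance. There are thus $O(b^2\mathcal E)$ rounds, each with at most one EQ. The last round yields a deterministic SFA for $L_*$, which Lemma 2 converts without queries.

The vector $\mathrm{row}(w)$ depends only on $w^{-1}L_*$. So in any round, at most $n$ distinct states have faithful access words. Let $N$ be the power of two with $2n\le N<4n$. If round $\rho$ discovers $N$ states, each test made at that moment passes with probability at most $1/2$, whatever happened earlier. The search continues with probability at most $\eta/(\rho(\rho+1))$. Summing over $\rho$, with probability at least $1-\eta$ no round discovers more than $N$ states.

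In that event, a round spends $O(b\log n\log(b\mathcal E/\eta))$ MQs on tests. It applies Lemma 1 to a word of length at most $\max\{m,4n\}$, at a cost of $O(b\log(m+n))$ MQs. The instances of $\Lambda$ and the matrices $T$ need $O(b^2\mathcal M+b^2)$ MQs over the whole run. ∎

One may instead make a single test at each power of two. Let $N_0$ be the least power of two with $N_0\ge n$. A round then discovers more than $2^iN_0$ states with probability at most $\prod_{j=1}^{i}2^{-j}$. Each hypothesis has $O(n)$ states in expectation. If all counterexamples have length at most $m$, the expected number of MQs is $O(b^2\mathcal M+b^3\mathcal E\log(m+n))$.

**Theorem 2.** Algorithm B outputs the canonical RSFA for $L_*$ after at most
$$\ell(\ell+1)\mathcal E+2\ell+k+2$$
EQs on hypotheses with at most $n$ states, where $\ell\le\min\{r,ss'\}$. It asks $O(\ell^2\mathcal M+\ell^3\mathcal E(nc+\log(m+1)))$ MQs. Apart from the computation inside $\Lambda$, its time is polynomial in $n$, $c$, $m$, $\mathcal E$ and $\mathcal M$.

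*Proof.* For a mistake $(u,v)$, put $u'=\alpha(\mathrm{row}(u))$ and $v'=\beta(\mathrm{col}(v))$. Then
$$\mathrm{row}(u')=\mathrm{row}(u),\qquad \mathrm{col}(v')=\mathrm{col}(v),\qquad f(u'v')\ne f(uv).$$
If $f(u'v)\neq f(uv)$, the added word $v$ separates $u$ and $u'$, which agree on all earlier members of $V$. These triples $(u,u',v)$ form a separating sequence. Otherwise $f(u'v)\ne f(u'v')$, so the added word $u'$ separates $v$ and $v'$, which agree on all earlier members of $U$. These triples give a separating sequence for the reversal.

Hence there are at most $2\ell$ mistakes, $|U|\le\ell$ and $|V|\le\ell+1$. The number of rounds is at most $2\ell+\ell(\ell+1)\mathcal E+1$, and Lemma 2 adds $k+1$ EQs.

Every access word is tested, so a round discovers at most $n+1$ states and submits at most $n$. For each $v\in V$, at most $c$ vectors pass the initial check, because $\mathrm{col}(av)\in\{0,1\}^U$ depends only on the class of $a$. A round therefore uses $O(\ell^2c)$ MQs for these checks, $O(\ell nc)$ for the search and $O(\ell\log(m+n))$ for Lemma 1. As $\ell\le n$, the MQ bound follows. All enumerations use polynomially many steps per listed item, which gives the time bound. ∎

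Table 1: Upper bounds on queries. The first row is quoted from [9], and the row for Algorithm A refers to its single-test version.

| Learner | EQs | MQs |
|---|---|---|
| Deterministic SFAs [2] | $O(n^3\mathcal E)$ | $O(n^4\mathcal M+n^4\mathcal E\log m)$ |
| RSFAs [8] | $O(n^4\mathcal E)$ | $O(n^6m(\mathcal E+\mathcal M))$ |
| RSFAs [9] | $O(n^4\mathcal E)$ | $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ |
| Algorithm A (unrestricted time) | $O(b^2\mathcal E)$ | $O(b^2\mathcal M+b^3\mathcal E\log(m+n))$ expected |
| Algorithm B | $O(\ell^2\mathcal E+k)$ | $O(\ell^2\mathcal M+\ell^3\mathcal E(nc+\log(m+1)))$ |

Table 1 places these bounds beside the earlier ones. Because $b\le n$, Algorithm A improves both query bounds of [8, 9] for every target. Algorithm B always improves the EQ bound, but $c$ can be exponential in $n$. The parameter $c$ is at most $|\mathfrak D|$ for a finite alphabet, and for interval predicates it is linear in the size of the minimum deterministic SFA. Over a finite alphabet, $\Lambda$ can query every letter and needs no counterexample. Algorithm B then asks at most $2\ell+k+2$ EQs, compared with $O(n^2)$ in [5].

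Other known methods avoid $n$ by using other hypotheses. The learners in [4, 15] have bounds in a Hankel rank and submit weighted automata. Over a finite alphabet, the halving algorithm needs only $O(s^2|\mathfrak D|)$ EQs, but its majority votes carry no $O(n)$ bound on the number of states. Theorem 1 keeps the hypothesis size of [8] up to a constant factor. Measuring a target together with its complement follows Bshouty [6], who learns Boolean functions in terms of their DNF and CNF sizes. Staircases are the triangular submatrices that Lovász and Saks [13] combine with rectangle covers in communication complexity. Their argument bounds $r$ only quasi-polynomially in $s$ and $h$.

Three families show how far the parameters can differ.

- For $\{0,1\}^*1\{0,1\}^d$, we have $n=2^{d+1}$ while $k,s,s'=O(d)$. The gain over the bounds of [8, 9] is exponential.

- Let $L_*$ consist of the words $xy$, with $x,y\in\{0,1\}^{d^2}$ cut into $d$ blocks of length $d$, such that $x$ and $y$ share a 1 in every block. Each residual language is a union of residual languages of prefixes of the $d^d$ coordinatewise minimal words of $L_*$. So $s\le k\le d^d(2d^2+1)$. An automaton for the complement checks for a wrong length, or guesses a block and a set of its positions such that $x$ vanishes on the set and $y$ vanishes on the rest of the block. So $s'=O(d^32^d)$. The Hankel matrix contains the $d$-th Kronecker power of the intersection matrix of subsets of $\{1,\dots,d\}$. That matrix differs by rank one from the nonsingular disjointness matrix, so the Hankel rank is at least $(2^d-1)^d$ over every field. Here $b$ is superpolynomially smaller than every Hankel rank.

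- Partition $\mathfrak D$ into $N$ nonempty predicates and draw a uniformly random $N\times N$ binary matrix. Accept the two-letter words whose pair of parts has entry 1. With high probability the rows are pairwise incomparable and the rank is at least $N/2$, so $n,k,r=\Theta(N)$. In a separating sequence of length $2p$, the last $p$ pairs of rows agree on the first $p$ columns. These pairs form a forest, since their differences are linearly independent. The Hankel matrix has only three further types of rows and of columns, and those rows vanish on the random columns. Each of the at most $(N+3)^{3p}$ choices of pairs and columns thus succeeds with probability at most $2^{-(p-2)(p-3)}$. Hence $\ell=O(\log n)$ with high probability. Since $c\le N$, Algorithm B runs in polynomial time and asks $O(\mathcal E\log^2n+n)$ EQs.

We have not obtained the query bounds of Theorem 1 in polynomial time, because the closure predictor maintains exponentially many experts. A polynomial-time predictor with a mistake bound polynomial in $s$ and $s'$ would give such a learner, at the cost of the $k+1$ further EQs of Lemma 2. Whether one exists is left open.

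### REFERENCES

1. Dana Angluin. 1987. Learning Regular Sets from Queries and Counterexamples. *Information and Computation* 75, 2, 87–106.
2. George Argyros and Loris D'Antoni. 2018. The Learnability of Symbolic Automata. In *CAV 2018*. 427–445.
3. Peter Auer and Philip M. Long. 1999. Structural Results About On-line Learning Models With and Without Queries. *Machine Learning* 36, 3, 147–181.
4. Amos Beimel, Francesco Bergadano, Nader H. Bshouty, Eyal Kushilevitz, and Stefano Varricchio. 2000. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM* 47, 3, 506–530.
5. Benedikt Bollig, Peter Habermehl, Carsten Kern, and Martin Leucker. 2009. Angluin-Style Learning of NFA. In *IJCAI*. 1004–1009.
6. Nader H. Bshouty. 1995. Exact Learning Boolean Functions via the Monotone Theory. *Information and Computation* 123, 1, 146–153.
7. Nader H. Bshouty, Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. 1996. Oracles and Queries That Are Sufficient for Exact Learning. *Journal of Computer and System Sciences* 52, 3, 421–433.
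8. Kaizaburo Chubachi, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. 2018. Query Learning of Residual Symbolic Automata. Extended abstract, *ICGI 2018*.
9. Kaizaburo Chubachi, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. 2019. Query Learning Algorithm for Residual Symbolic Finite Automata. arXiv:1902.07417.
10. François Denis, Aurélien Lemay, and Alain Terlutte. 2002. Residual Finite State Automata. *Fundamenta Informaticae* 51, 4, 339–368.
11. David Helmbold, Robert Sloan, and Manfred K. Warmuth. 1990. Learning Nested Differences of Intersection-Closed Concept Classes. *Machine Learning* 5, 165–196.
12. Nick Littlestone and Manfred K. Warmuth. 1994. The Weighted Majority Algorithm. *Information and Computation* 108, 2, 212–261.
13. László Lovász and Michael Saks. 1993. Communication Complexity and Combinatorial Lattice Theory. *Journal of Computer and System Sciences* 47, 2, 322–349.
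14. Ronald L. Rivest and Robert E. Schapire. 1993. Inference of Finite Automata Using Homing Sequences. *Information and Computation* 103, 2, 299–347.
15. Kaito Suzuki, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. 2021. Query Learning Algorithm for Symbolic Weighted Finite Automata. In *ICGI 2021*, PMLR 153. 202–216.
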